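\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Minimum Detumbling Time of a Spacecraft with Piecewise-constant Magnetic Dipole Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Magnetorquers must be off while the geomagnetic field is measured, so their dipole moment is usually updated once per sampling interval $T$. We study the cost of this constraint far from equilibrium, for a bounded dipole moment, a circular non-equatorial orbit of rate $n$, and an untilted dipole field. For every rigid spacecraft and every control law, detumbling from a large angular rate $\omega_0$ takes a time at least of order $\|\omega_0\|+T\|\omega_0\|^2$, against order $\|\omega_0\|$ without sampling. For every inertia matrix and initial state this order is attained, provided that the coils may be switched off before the interval ends and $T$ is at most a tenth of the orbital period. Holding the dipole moment for the whole interval can be much worse. For an isoinertial spacecraft at high rates it multiplies the minimum time by $\frac{2}{\pi}\ln\frac{1}{nT}+O(1)$ as $nT\to0$, and if $T$ is a multiple of half the orbital period it requires a time at least of order $\|\omega_0\|^2\ln\|\omega_0\|$.
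\end{abstract}

\section{Introduction}
Many small satellites in low Earth orbit rely on magnetorquers as their only attitude actuators. The first task of these coils is detumbling, that is, removing the angular rate left by separation from the launcher, by an impact, or by a failure. Although the torque is always orthogonal to the geomagnetic field, the variation of the field along the orbit can make the attitude controllable \cite{bhat}. Continuous-time detumbling is well understood. Convergence of the classical laws is analyzed in \cite{avanzini}, global exponential convergence is proved in \cite{petit}, faster laws are designed in \cite{invernizzi,willis}, and the minimum-time problem is studied in \cite{desouky}.

In practice the coils disturb the magnetometer, and measurement must alternate with actuation. Celani \cite{celani} models this by holding the dipole moment constant over sampling intervals of length $T$, and obtains a state feedback and an output feedback that are locally exponentially stabilizing for small gains and all $T$ below a computable threshold; see also \cite{celani2}. Although the case study of \cite{celani} starts from a tumble, those results do not say what can be achieved at large rates. It is known that the sampled B-dot law suffers from aliasing, and can spin the satellite up, when the rotation per interval is too large \cite{fonod,yadav}. That limitation concerns one particular law, however, and leaves open whether a better law could recover the continuous-time performance. To our knowledge, the only available bound valid for all laws is the ratio of angular momentum to available torque, which is linear in the rate and independent of $T$.

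In this work we show that no law recovers that performance. We compare \emph{held} dipole moments, as in \cite{celani}, with the larger class of \emph{pulsed} ones, which may be switched off before the interval ends. For both classes the detumbling time is at least quadratic in the initial rate, and for pulsed dipole moments with $T$ at most a tenth of the orbit this is tight for every rigid body (Theorem~\ref{th_general}). In particular, the exponential convergence in \cite{celani} cannot be made global by any feedback of subquadratic growth. For an isoinertial spacecraft we find the leading constants of both minimum times, and their ratio is unbounded as $T\to0$ (Theorem~\ref{th_iso}). Thus keeping the coils on throughout the interval is itself a limitation. The loss persists for nearly isoinertial bodies over a range of rates (Proposition~\ref{pr_explicit}), and it changes the order of growth when an isoinertial body is sampled in resonance with the orbit (Theorem~\ref{th_res}).

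The lower bounds allow full knowledge of the state and of the model, and the controls that attain them use such knowledge.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $a^\times$ for the matrix of the map $v\mapsto a\times v$. The mean of a periodic function $f$ is $\langle f\rangle$. The symbol $\Delta$ denotes the increment over the time interval under consideration.

\section{Modeling and admissible controls}
Let $C$ be the attitude matrix, $\omega$ the angular rate in body axes, and $J$ the inertia matrix, with extreme eigenvalues $0<J_{\min}\le J_{\max}$. Let $B(t)$ be the geomagnetic field in inertial axes and $m$ the dipole moment of the coils in body axes. As in \cite{celani},
\begin{equation}\label{plant}
\dot C=-\omega^\times C,\qquad J\dot\omega=-\omega\times J\omega+m\times CB(t).
\end{equation}
Set $w=C\tr\omega$, $h=C\tr J\omega$ and $E=\frac12\omega\tr J\omega$.

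We adopt the field model of \cite{celani}: an untilted dipole, and a circular orbit with rate $n$, period $P=2\pi/n$ and inclination $\iota$. Take the first inertial axis along the line of nodes and the third one, $e_3$, along the orbit normal. Then
\begin{equation}\label{field}
B=b\begin{bmatrix}0\\-\frac12\sin\iota\\ \cos\iota\end{bmatrix}
+\frac32 b\sin\iota\begin{bmatrix}-\sin\varphi\\ \cos\varphi\\0\end{bmatrix},
\end{equation}
where $\varphi=2(nt+\phi_0)$ and $b$ is the field strength over the equator. Hence
\begin{equation}\label{norm}
\|B\|^2=b^2\left[1+\tfrac32\sin^2\iota\,(1-\cos\varphi)\right],
\end{equation}
so that $b\le\|B\|\le2b$. Moreover $D\triangleq\|\dot B\|=3nb\sin\iota$. Define
\begin{equation*}
B_k=B(kT),\quad \bar B=\langle\|B\|\rangle,\quad B_*=\max_{\|a\|=1}\langle\|a\times B\|\rangle .
\end{equation*}
Averaging over $a$ shows that $\frac\pi4\bar B\le B_*\le\bar B$. The following assumption, also made in \cite{celani}, holds throughout.

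\begin{assumption}
The orbit is not equatorial, that is $\sin\iota>0$.
\end{assumption}

Fix a dipole limit $\bar m>0$. A control is \emph{pulsed} if, for $k=0,1,\ldots$,
\begin{equation*}
m(t)=\begin{cases}m_k,& kT\le t<kT+s_k,\\ 0,& kT+s_k\le t<(k+1)T,\end{cases}
\end{equation*}
with $\|m_k\|\le\bar m$ and $0\le s_k\le T$. It is \emph{held} if $s_k=T$ for all $k$.

Fix a target energy $E_f>0$, and let $\omega_0$, $h_0$ and $E_0>E_f$ be the initial values of $\omega$, $h$ and $E$. Denote by $\tau_p$ the least $kT$ such that $E(kT)\le E_f$ for some pulsed control, and by $\tau_h$ the same quantity for held controls. Clearly $\tau_p\le\tau_h$.

From (\ref{plant}) we get $\dot E=m\tr\dot CB$. On an interval where $m$ is constant, integration by parts gives the familiar energy balance of a permanent magnet,
\begin{equation}\label{balance}
\Delta E=m\tr\Delta(CB)-\int m\tr C\dot B\,dt .
\end{equation}
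Its right-hand side is bounded independently of $\omega$.

For $T\le P/10$ let $N=\lceil\pi/(nT)\rceil\ge5$, and call \emph{block} any $N$ consecutive sampling intervals.

\begin{lemma}\label{le_field}
There is $c_1\in(0,2]$, depending only on $\iota$, such that for $T\le P/10$, every unit vector $a$, and $k$ ranging over any $N$ consecutive integers,
\begin{equation*}
\max_k\|a\times B_k\|-\min_k\|a\times B_k\|\ge c_1b .
\end{equation*}
\end{lemma}

\begin{IEEEproof}
As trigonometric polynomials in $\varphi$, $\|B\|^2$ has degree exactly one, while $(a\cdot B)^2$ is constant or has degree two. Their difference $\|a\times B\|^2$ is therefore nonconstant and of degree at most two, so it cannot take the same value at five distinct phases. The phase step is $2nT\le2\pi/5$, and some multiple of it lies in $(\pi/5,2\pi/5]$. Thus the $N$ phases include five whose mutual distances on the circle are at least $\pi/5$. The claim follows by compactness of the set of such five-tuples and of the unit sphere.
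\end{IEEEproof}

\section{Pulsed Dipole Moment}
In this section the inertia matrix is arbitrary. A \emph{pulse} consists in applying a constant $m$ from a sampling instant for a time $s$, possibly longer than $T$, and then coasting to the next sampling instant. Any sequence of pulses is a pulsed control.

At high rates we take the dipole moment \emph{parallel} to the measured field, which is the direction that the laws in \cite{celani} never use. The tumbling motion then converts kinetic energy into magnetic potential energy, and the latter is discarded at switch-off. This is the principle of the resetting virtual absorbers of \cite{bupp}.

\begin{lemma}\label{le_fast}
Let $J_{\max}/J_{\min}\le\kappa$ and $0<\chi\le1$. There are $L,\gamma>0$, depending only on $\kappa$ and $\chi$, and an energy $E_1$ independent of $T$, with the following property. If at a sampling instant $E\ge E_1$ and $\|h\times B\|\ge\chi\|h\|\|B\|$, then some pulse of duration at most $L/\|\omega\|$ lowers $E$ by at least $\gamma\bar mb$.
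\end{lemma}

\begin{IEEEproof}
Take that instant as time zero, and let $d=B(0)/\|B(0)\|$ and $r=\|\omega(0)\|$. Along the torque-free motion $C(t)d$ is not constant. Otherwise $\omega$ would stay parallel to the fixed vector $Cd$, and would be constant by conservation of energy. Then (\ref{plant}) would give $J\omega\parallel\omega$, hence $h\parallel d$, which is excluded.

In the scaled time $rt$ the torque-free motion depends continuously on the data $(J/J_{\max},C(0),\omega(0)/r)$, and together with $d$ these range over a compact set. Hence there are $L,\gamma>0$ such that, for each choice of data,
\begin{equation*}
(C(s)d)\cdot(C(0)d)<1-2\gamma\quad\text{for some } 0<s\le L/r .
\end{equation*}
Now apply $m=\bar mC(0)d$ on $[0,s]$. In scaled time the torque is $O(r^{-2})$, so $C(s)$ is changed by $O(r^{-2})$. The field changes by $O(1/r)$ during the pulse. Thus (\ref{balance}) gives $\Delta E\le-2\gamma\bar mb+O(1/r)$.
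\end{IEEEproof}

\begin{lemma}\label{le_slow}
From every state with $\omega\neq0$, at every orbital phase, some pulse of duration at most $P$ lowers $E$.
\end{lemma}

\begin{IEEEproof}
For a pulse of duration $s$, the gradient of $\Delta E$ at $m=0$ is $\int_0^sC(B\times w)\,dt$, computed along the torque-free motion. Suppose that it vanishes for all $s\le P$. Then $w\parallel B$ for all $t$ by analyticity. Since $h\cdot w=2E$,
\begin{equation*}
x\triangleq\|\omega\|^2=4E^2\|B\|^2/(h\cdot B)^2 .
\end{equation*}
This is a rational function of $z=e^{\ii\varphi}$, and it is nonconstant by the comparison of degrees made in Lemma~\ref{le_field}.

In principal axes $\frac{d}{dt}\omega_l^2=\alpha_l\omega_1\omega_2\omega_3$, where $\alpha_1=2(J_2-J_3)/J_1$ and cyclically. The sum $\alpha_1+\alpha_2+\alpha_3=-\alpha_1\alpha_2\alpha_3/4$ is nonzero because $x$ is nonconstant. Hence each $\omega_l^2$ is an affine function of $x$ with nonzero slope, and $\dot x^2=f(x)$ for a polynomial $f$ of degree three. The maximum and the minimum of the periodic function $x(t)$ are roots of $f$. Both are simple, since a multiple root is an equilibrium of $\ddot x=f'(x)/2$.

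On the other hand, $-4n^2(z\,dx/dz)^2=f(x)$ as rational functions. A pole of $x$ of order $l$ at $z=0$ would give poles of orders $2l$ and $3l$ on the two sides, so $x$ has a finite value $x_*$ there. If $x-x_*$ vanishes to order $l$, the left side vanishes to order $2l$, so $x_*$ is a double root of $f$. A cubic cannot have a double root and two simple ones.
\end{IEEEproof}

\begin{theorem}\label{th_general}
\emph{(Arbitrary inertia).} For every $J$, every $T>0$ and every initial state,
\begin{align}
\tau_h\ge\tau_p&\ge\frac{(E_0-E_f)\,T}{2\bar m(\bar B+DT)}-\frac P2,\label{low_energy}\\
\tau_p&\ge\frac{\|h_0\|-\sqrt{2J_{\max}E_f}}{2\bar mb}.\label{low_momentum}
\end{align}
Conversely, if $T\le P/10$ and $J_{\max}/J_{\min}\le\kappa$, then
\begin{equation}\label{up_general}
\tau_p\le K_1\frac{\|h_0\|+E_0T}{\bar mb}+K_0 .
\end{equation}
Here $K_1$ depends only on $\kappa$ and $\iota$, and $K_0$ is independent of $T$, of $\phi_0$ and of the initial state.
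\end{theorem}

\begin{IEEEproof}
On a sampling interval, $\|B\|$ differs from its mean over that interval by at most $DT/2$. By (\ref{balance}) the interval therefore removes an energy of at most $\frac{2\bar m}{T}\int(\|B\|+DT)\,dt$. Summing, and using $\int_0^t\|B\|\le\bar B(t+P/2)$, gives (\ref{low_energy}). Inequality (\ref{low_momentum}) follows from $\|\dot h\|\le2\bar mb$.

For (\ref{up_general}), apply Lemma~\ref{le_fast} with $\chi=c_1/5$ and let $\ell=c_1/(6n)<P/10$. The derivatives of $h$ and $\sqrt E$ are bounded. So we may enlarge $E_1$ until, during a time $P$ from any state of energy $E\ge E_1$, the vector $h/\|h\|$ moves by less than $c_1/20$ and $\|\omega\|\ge\sqrt{E/J_{\max}}\ge10L/P$.

From a sampling instant with $E\ge E_1$ and $a=h/\|h\|$, perform the following \emph{round}. Coast to a sampling instant $t_1$ with $\|a\times B(t_1)\|\ge c_1b$; by Lemma~\ref{le_field} this takes less than $P/2$. On $[t_1,t_1+\ell]$ we have $\|a\times B\|\ge c_1b/2\ge c_1\|B\|/4$, so the angle condition of Lemma~\ref{le_fast} holds. Apply pulses from that lemma one after the other, as long as their starting instants lie in this interval and their starting energies are at least $E_1$.

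A round lasts less than $P$. Consecutive pulses start at most $T+L\sqrt{J_{\max}/E}$ apart, which is the derivative of the concave function
\begin{equation*}
V(E)=TE+2L\sqrt{J_{\max}E}.
\end{equation*}
So every round except the last removes an energy of at least $\gamma\bar mb\ell/V'(E)$, and lowers $V$ by at least $\gamma\bar mb\ell$. The energy thus falls below $E_1$ within a time $P+PV(E_0)/(\gamma\bar mb\ell)$. This has the form (\ref{up_general}), since $P/\ell=12\pi/c_1$ and $J_{\max}E_0\le\kappa\|h_0\|^2/2$.

Finally, the least $\Delta E$ over pulses of duration at most $P$ is continuous in the state and the phase, does not depend on $T$, and is negative by Lemma~\ref{le_slow}. It is bounded away from zero on the compact set $E_f\le E\le E_1$, so a bounded number of further pulses suffices.
\end{IEEEproof}

Letting $T\to0$ in (\ref{up_general}) shows that without sampling the minimum time is of order $\|\omega_0\|$. Removing the dipole limit does not remove the obstruction caused by sampling.

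\begin{corollary}
Let a feedback generate held or pulsed dipole moments, with the limit $\bar m$ replaced by $\|m_k\|\le K(1+\|\omega(kT)\|)^p$, where $0\le p<2$. Then for large $\omega_0$ it needs a time at least $c\|\omega_0\|^{2-p}$, with $c>0$, to reach $E\le E_f$. In particular, no estimate $\|\omega(t)\|\le Me^{-\lambda t}(1+\|\omega_0\|)$ with $\lambda>0$ holds globally.
\end{corollary}

\begin{IEEEproof}
By (\ref{balance}), one interval changes $E$ by $O((1+E)^{p/2})$. Hence $(1+E)^{1-p/2}$ decreases by at most a constant per interval. The exponential estimate would instead give a time $O(\ln\|\omega_0\|)$.
\end{IEEEproof}

The state feedback of \cite{celani} has $p=1$, for any gains and any $T$. By contrast, in continuous time linear growth is enough for global exponential detumbling \cite{petit}.

\section{Held Dipole Moment}
A held dipole moment faces a second obstruction. If the body makes nearly a whole number of turns per interval, then $\Delta(CB)$ in (\ref{balance}) is small whatever $m$ is. A nearly isoinertial body cannot slow down without crossing such rates. We first give an explicit bound.

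\begin{proposition}\label{pr_explicit}
For any $J$ and $T>0$, let $\eta=J_{\max}/J_{\min}-1$, $\theta(E)=T\sqrt{2E/J_{\max}}$, $\sigma=2\bar mbT^2/J_{\min}$, and
\begin{equation*}
\delta=\eta\,(\theta(E_0)+\sigma)+\tfrac32\sigma+3nT .
\end{equation*}
Then
\begin{equation}\label{explicit}
\tau_h\ge\frac{T}{2\bar mb}\int_{E_f}^{E_0}\frac{dE}{2|\sin(\theta(E)/2)|+\delta}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $\theta$ and $h\ne0$ be the values at the start of an interval, and let $a=h/\|h\|$. The number $\theta/(T\|h\|)$ and the spectrum of $C\tr J^{-1}C$ both lie in $[1/J_{\max},1/J_{\min}]$. Therefore, after a time $s\le T$,
\begin{equation*}
\|w-\theta a/T\|\le\eta\theta/T+2\bar mbs/J_{\min}.
\end{equation*}
Comparing $\dot C\tr=w^\times C\tr$ with the uniform rotation about $a$ gives $\|\Delta C\|\le2|\sin(\theta/2)|+\eta\theta+\sigma/2$. Then (\ref{balance}) yields
\begin{equation*}
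|\Delta E|\le2\bar mb\left(2|\sin(\theta/2)|+\eta\theta+\sigma/2+3nT\right).
\end{equation*}
Also $|\Delta\theta|\le\sigma$, because $|\dot E|\le2\bar mb\sqrt{2E/J_{\min}}$. Since $2|\sin(\theta/2)|$ has Lipschitz constant one, the denominator in (\ref{explicit}) is at least $|\Delta E|/(2\bar mb)$ on the part of $[E_f,E_0]$ lying between the initial and final energies of the interval. That part contributes at most $T$ to the right side of (\ref{explicit}). These parts must cover $[E_f,E_0]$.
\end{IEEEproof}

For instance, if $\theta(E_0)=3\pi$ and $\theta(E_f)\le\pi$, then $2|\sin(\theta/2)|\le|\theta-2\pi|$ gives
\begin{equation}\label{explicit2}
\tau_h\ge\frac{4E_0T}{9\pi\bar mb}\ln\left(1+\frac\pi\delta\right).
\end{equation}
Let $0<\eta\le1$, and let $T\to0$ with $\theta(E_0)=3\pi$. Then (\ref{up_general}) and (\ref{explicit2}) give $\liminf\tau_h/\tau_p\ge c\ln(1+1/(3\eta))$, where $c>0$ depends only on $\iota$. So (\ref{up_general}), with $K_1$ depending only on $\kappa$ and $\iota$, is false for held controls.

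We now determine the exact size of the loss when $J=jI$. With $u=C\tr m/j$ and $\mu=\bar m/j$, the equations for constant $m$ are
\begin{equation}\label{iso}
\dot w=u\times B,\qquad\dot u=w\times u,\qquad\|u\|\le\mu ,
\end{equation}
and $u$ can be chosen freely at each sampling instant. Write $w=ra$ with $\|a\|=1$, so that $E=jr^2/2$, and let $\Pi=I-aa\tr$. Symbols without argument refer to the start of the interval or block considered, and $r(s)$, $a(s)$, $u(s)$ to a time $s$ later. Error terms in $r$ refer to $r\to\infty$ with all parameters fixed, and are uniform in $a$, $u$, $s$ and the phase.

\begin{lemma}\label{le_iso}
Let $J=jI$, and let $m$ be constant on $[kT,kT+s]$ with $s\le T$. Over this interval
\begin{align}
\Delta(r^2/2)&=u\cdot y_k(s)+O(1/r),\label{step_e}\\
\Delta w&=(u\cdot a)\,a\times\textstyle\int B\,dt+O(1/r),\label{step_w}
\end{align}
where $y_k(s)=\exp(-rsa^\times)\Pi B(kT+s)-\Pi B_k$.
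\end{lemma}

\begin{IEEEproof}
By (\ref{balance}), $r(s)=r+O(1/r)$. By (\ref{iso}), the vector $\Omega(s)=a(s)\times\dot a(s)$ is $O(1/r)$. Define $Q$ by $\dot Q=\Omega^\times Q$ and $Q(0)=I$. Then $Q=I+O(1/r)$ and $Q(s)a=a(s)$. The vector $v=Q\tr u(s)$ satisfies
\begin{equation}\label{frame}
\dot v=r(s)\,a\times v-Q\tr(\Omega\times u(s)),
\end{equation}
that is $\dot v=ra\times v+O(1/r)$. Since $\exp(rsa^\times)$ is orthogonal, variation of constants gives
\begin{equation}\label{u_approx}
u(s)=(u\cdot a)a+\exp(rsa^\times)\Pi u+O(1/r).
\end{equation}
Insert this into (\ref{balance}) and into the first equation of (\ref{iso}). The constant term of (\ref{u_approx}) cancels in (\ref{balance}). The integrals of the rotating term against $B$ and $\dot B$ are $O(1/r)$, by integration by parts. The remaining terms are those stated.
\end{IEEEproof}

Since $y_k\perp a$, to leading order a dipole orthogonal to the spin axis changes the energy without turning the axis, and a parallel one does the opposite.

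\begin{theorem}\label{th_iso}
\emph{(Isoinertial spacecraft).} There is $K$, depending only on $\iota$, such that the following holds. Let $J=jI$ and $T\le P/10$. For all sufficiently large $E_0$, uniformly in the initial attitude, spin direction and orbital phase,
\begin{align}
\left|\frac{\pi\bar mB_*}{E_0T}\,\tau_h-\ln\frac1{nT}\right|&\le K,\label{held_sharp}\\
\left|\frac{2\bar mB_*}{E_0T}\,\tau_p-1\right|&\le KnT.\label{pulsed_sharp}
\end{align}
\end{theorem}

\begin{IEEEproof}
Let $\nu=nT\le\pi/5$ and $r_0=\|\omega_0\|$. Let $a_*$ attain the maximum defining $B_*$; for a polar orbit take $a_*=e_3$. We treat held controls first.

\emph{Step 1: energy available in a block.} Set $\theta=rT$, and let $Y$ be the average of $\|y_k(T)\|$ over a block, with $a$ and $\theta$ frozen. We have
\begin{equation*}
\big|\,\|y_k(T)\|-2|\sin(\theta/2)|\,\|a\times B_k\|\,\big|\le DT\le3b\nu .
\end{equation*}
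The block average of $\|a\times B_k\|$ is a Riemann sum, and differs from $\langle\|a\times B\|\rangle$ by at most an absolute multiple of $b\nu$. Moreover
\begin{equation*}
\|y_k(T)\|\ge\big|\,\|a\times B_{k+1}\|-\|a\times B_k\|\,\big| ,
\end{equation*}
so Lemma~\ref{le_field} gives $Y\ge c_1b/N\ge c_1b\nu/(2\pi)$. Hence, for a suitable absolute constant $K_2$, the functions
\begin{align*}
g^+(\theta)&=2B_*|\sin(\theta/2)|+K_2b\nu,\\
g^-(\theta)&=\max\left\{2B_*|\sin(\theta/2)|-K_2b\nu,\ \frac{c_1b\nu}{2\pi}\right\}
\end{align*}
satisfy $Y\le g^+(\theta)$ always, and $Y\ge g^-(\theta)$ when $\|a\times a_*\|\le\nu$. They are positive and Lipschitz. Using $2|\sin(\theta/2)|=|\theta|+O(|\theta|^3)$ and integrating over $[-\pi,\pi]$, we find
\begin{equation}\label{mean}
\left|\pi B_*\langle1/g^\pm\rangle-\ln(1/\nu)\right|\le K_3 ,
\end{equation}
with $K_3$ depending only on $c_1$. Define
\begin{equation}\label{clock}
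V^\pm(r)=\int_0^r\frac{\rho\,d\rho}{\mu g^\pm(\rho T)} .
\end{equation}
By periodicity, $V^\pm(r_0)=(1+o(1))\langle1/g^\pm\rangle E_0/\bar m$.

\emph{Step 2: lower bound.} During a block $r$ and $a$ change by $O(1/r)$. By (\ref{step_e}), any held control gives $|\Delta(r^2/2)|\le\mu Ng^+(rT)+O(1/r)$, so it lowers $V^+$ by at most $N+O(1/r)$. Fix a large $r_1$. Reaching $r\le r_1$ takes at least $(1-O(1/r_1))V^+(r_0)$ intervals, up to an additive constant independent of $r_0$. Letting $r_0\to\infty$ and then $r_1\to\infty$, we obtain
\begin{equation*}
\liminf\frac{\bar m\tau_h}{E_0T}\ge\langle1/g^+\rangle .
\end{equation*}

\emph{Step 3: upper bound at high rates.} Let $W=r-|w\cdot a_*|\ge0$. We use two kinds of blocks.

If $\|a\times a_*\|\le\nu$, we \emph{brake}: at each sampling instant of the block choose $u=-\mu y_k(T)/\|y_k(T)\|$, or $u=0$ if $y_k(T)=0$. By (\ref{step_e}) and Step~1, $V^-$ drops by at least $N-O(1/r)$. By (\ref{step_w}), $W$ changes by $O(1/r)$.

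Otherwise we \emph{turn}: at each sampling instant choose $u=\pm\mu a$. By (\ref{step_e}), $V^-$ and $r$ change by $O(1/r)$. Let $I_k$ be the integral of $B$ over the $k$th interval. By (\ref{step_w}), the proper sign increases $|w\cdot a_*|$ by at least $\mu|(a_*\times a)\cdot I_k|-O(1/r)$.

For a unit vector $\xi$, the quantity $\xi\cdot I_k$ is a trigonometric polynomial of degree at most one in the phase. By (\ref{field}) and $\sin\nu\ne0$, it can vanish for three consecutive $k$ only if $\xi=\pm e_3$ and the orbit is polar. Our choice of $a_*$ excludes this when $\xi\perp a_*$. By compactness, there is $c_2>0$ such that a turning block lowers $W$ by at least $c_2$ for large $r$.

Thus every block lowers the nonnegative function $V^-+(N/c_2)W$ by at least $N-O(1/r)$. Initially $W\le r_0$. Hence $r\le r_1$ is reached within $(1+O(1/r_1))V^-(r_0)+O(r_0)$ intervals.

\emph{Step 4: bounded rates.} Let $r>0$, and suppose the spacecraft coasts until the $k$th interval. Identify the plane orthogonal to $a$ with $\mathbb C$, so that $a^\times$ acts as $\ii$, and write $B\times a=\sum_{l=-1}^1\zeta_le^{\ii l\varphi}$. At least two of the $\zeta_l$ are nonzero, because $\|a\times B\|$ is nonconstant. The gradient of $\Delta(r^2/2)$ at $u=0$ is
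\begin{equation*}
r\sum_{l=-1}^1\zeta_le^{\ii l\varphi(kT)}\int_0^Te^{\ii(2ln-r)s}\,ds .
\end{equation*}
If it vanished for three consecutive $k$, each term would vanish. Then $(2ln-r)T\in2\pi\mathbb Z$ for two values of $l$, which is impossible since $0<4\nu<2\pi$. So some held control with $u\perp a$ lowers $E$ within three intervals. By compactness, the target is reached from $r\le r_1$ in bounded time. Therefore
\begin{equation*}
\limsup\frac{\bar m\tau_h}{E_0T}\le\langle1/g^-\rangle ,
\end{equation*}
and (\ref{mean}) gives (\ref{held_sharp}).

\emph{Step 5: pulsed controls.} For every $s\le T$ we have $\|y_k(s)\|\le2\|a\times B_k\|+DT$, while $s=\pi/r$ gives $\|y_k(s)\|=2\|a\times B_k\|+O(1/r)$. Use this duration when braking. Steps~2--4 then apply with $|\sin(\theta/2)|$ replaced by $1$ in $g^\pm$. The resulting constants satisfy $|2B_*/g^\pm-1|\le K_4\nu$, with $K_4$ depending only on $c_1$. This gives (\ref{pulsed_sharp}).
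\end{IEEEproof}

\begin{remark}\label{re_planar}
Let $J$ be arbitrary, let the orbit be polar, and let the spacecraft spin about a principal axis aligned with $e_3$. Dipole moments orthogonal to that axis keep the motion planar, and (\ref{iso}) holds with $j$ equal to the corresponding principal moment. The controls constructed above are of this kind, since no turning block occurs. Thus, for $T\le P/10$, the upper bounds in Theorem~\ref{th_iso} hold from these states with $B_*=\bar B$. For every $J$, then, held controls attain the quadratic order from these states, and pulsed controls attain the coefficient of $E_0$ in (\ref{low_energy}) up to a factor $1+O(nT)$.
\end{remark}

In Theorem~\ref{th_iso}, it is the change of the field between samples that carries the spacecraft across the rates $2\pi l/T$, $l=1,2,\ldots$ If $T$ is a multiple of $P/2$ there is no such change, and the crossing relies on an effect of second order in the dipole moment.

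\begin{theorem}\label{th_res}
\emph{(Resonant sampling).} Let $J=jI$, let $T$ be a positive integer multiple of $P/2$, and fix $\phi_0$. As $E_0\to\infty$, uniformly in the initial attitude and spin direction,
\begin{equation}\label{res_low}
\tau_h\ge(1-o(1))\frac{E_0T}{\pi\bar m\|B_0\|}\ln(\|\omega_0\|T).
\end{equation}
If the orbit is not polar and $E_f$ is large enough, then also $\tau_h=O(\|\omega_0\|^2\ln\|\omega_0\|)$.
\end{theorem}

\begin{IEEEproof}
Here $B_k=B_0$ for all $k$, so
\begin{equation}\label{y_res}
\|y_k(T)\|=2|\sin(rT/2)|\,\|a\times B_0\| .
\end{equation}
Let $r_0=\|\omega_0\|$ and fix $0<\lambda<1$. By (\ref{step_e}) there is $A>0$ such that, for $r\ge\lambda r_0$, one interval gives $|\Delta(r^2/2)|\le\mu g(rT)$, where
\begin{equation*}
g(\theta)=2\|B_0\||\sin(\theta/2)|+A/r_0 .
\end{equation*}
Then $\Delta r=O(g(rT)/r_0)$. Since $g$ is Lipschitz, it varies only by a factor $1+O(1/r_0)$ between consecutive samples of $rT$. So the function $V$ defined from $g$ as in (\ref{clock}) drops by at most $1+o(1)$ per interval. On the other hand,
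\begin{equation*}
V(r_0)-V(\lambda r_0)=(1-\lambda^2+o(1))\frac{E_0\ln(r_0T)}{\pi\bar m\|B_0\|}.
\end{equation*}
Since $\lambda$ is arbitrary, (\ref{res_low}) follows.

For the upper bound, let $\vartheta\in[-\pi,\pi)$ be congruent to $rT$ modulo $2\pi$. We claim that if $u\perp a$ and $\vartheta=O(1/r)$, then over one interval
\begin{equation}\label{second}
\Delta\frac{r^2}2=\Big(\vartheta-\frac Tr\,u\cdot B_0\Big)(a\times u)\cdot B_0+O(r^{-2}).
\end{equation}
Indeed, $u\cdot w$ is conserved by (\ref{iso}), so $u(s)\perp a(s)$ and $\Omega=(a(s)\cdot B)u(s)/r(s)$. The last term of (\ref{frame}) vanishes, and $v(s)=\exp(\psi(s)a^\times)u$ with $\psi(s)=\int_0^sr(s')\,ds'$. By (\ref{u_approx}) and (\ref{step_e}),
\begin{align*}
\dot Q&=r^{-1}(a\cdot B)\,[\exp(rsa^\times)u]^\times+O(r^{-2}),\\
r(s)&=r+r^{-1}[B\cdot\exp(rsa^\times)u-u\cdot B_0]+O(r^{-2}).
\end{align*}
The oscillating terms gain a factor $1/r$ on integration. Hence $Q=I+O(r^{-2})$ and $\psi(T)=rT-T(u\cdot B_0)/r+O(r^{-2})$. It follows that $u(s)=v(s)+O(r^{-2})$, and that the boundary term $(u(T)-u)\cdot B_0$ of the energy balance equals the right side of (\ref{second}).

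It remains to bound the integral term. Since $v=-a\times\dot v/r+O(r^{-2})$,
\begin{multline*}
\int_0^Tv\cdot\dot B\,ds=-\frac1r\Big[(a\times v)\cdot\dot B\Big]_0^T\\
+\frac1r\int_0^T(a\times v)\cdot\ddot B\,ds+O(r^{-2}).
\end{multline*}
The bracket is $O(1/r)$, because $\dot B$ has period $T$ and $v(T)-v(0)=O(1/r)$. The last integral is $O(1/r)$ by a further integration by parts. This proves (\ref{second}).

If the orbit is not polar, (\ref{field}) shows that $\langle B\rangle\times B_0\ne0$; let $a_*$ now denote its direction. Here $I_k=T\langle B\rangle$, and $(a_*\times a)\cdot\langle B\rangle\ne0$ when $a\parallel B_0$. So there are $c_3,c_4>0$ such that, for $\|a\times B_0\|<c_3$ and large $r$, one turning interval lowers $W=r-|w\cdot a_*|$ by at least $c_4$.

When $\|a\times B_0\|\ge c_3$ we brake, with $u\perp a$ and $\|u\|=\mu$. Fix a large $A'$. If $|\vartheta|\ge A'/r$, take $u$ opposite to $y_k(T)$; by (\ref{y_res}) the main term of (\ref{step_e}) dominates its error. If $|\vartheta|<A'/r$, take
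\begin{equation*}
u\cdot B_0=(a\times u)\cdot B_0=\mp\mu\|a\times B_0\|/\sqrt2 ,
\end{equation*}
with the upper sign when $\vartheta\ge0$, and use (\ref{second}). In both cases, for large $r$ and some $c_5>0$,
\begin{equation*}
\Delta(r^2/2)\le-G(r),\quad G(r)=c_5\left(|\sin(rT/2)|+1/r\right).
\end{equation*}

Let $U(r)=\int_0^r\rho\,d\rho/G(\rho)$, which is $O(r^2\ln r)$. Lowering $r^2/2$ by $G(r)$ changes $G$ by a factor $1+O(1/r)$. So for large $r$ a braking interval lowers $U$ by at least $1/2$, and it changes $W$ by $O(1/r)$. A turning interval changes $r^2/2$ by $O(1/r)$, and hence $U$ by $O(1)$. For a large constant $M$, the nonnegative function $U+MW$ therefore drops by at least $1/4$ in every interval, as long as $r$ exceeds a fixed threshold. Taking $E_f$ above the corresponding energy completes the proof.
\end{IEEEproof}

\section{Case study}
The figures below are evaluations of the bounds, not simulations. For the orbit used in \cite{celani}, with altitude 450 km and $\iota=87^\circ$, we have $P\approx5600$ s, $b\approx2.43\cdot10^{-5}$ T, $\bar B\approx3.75\cdot10^{-5}$ T and $D\approx8.2\cdot10^{-8}$ T/s.

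The initial tumble considered there has $E_0\approx0.020$ J and $\|h_0\|\approx0.98$ N\,m\,s. For small $nT$ and $E_f$, the leading term of (\ref{low_energy}) exceeds the usual estimate $\|h_0\|/(\bar m\bar B)$ when $E_0T/2>\|h_0\|$. At the value $T=20$ s selected in \cite{celani} this requires a tumble about five times faster, so the new bound does not restrict that design. It does restrict most of the range $T<1490$ s identified there. At $T=1400$ s the leading term is about $3.5$ times the usual estimate.

Next consider, on the same orbit, a CubeSat with $J=2\cdot10^{-3}I$ kg\,m$^2$, $\bar m=0.05$ A\,m$^2$ and $T=1$ s, to be slowed from $540^\circ$/s to $180^\circ$/s. Dividing the change of momentum by $\bar m\bar B$ suggests 1.9 hours. By (\ref{low_energy}), every pulsed control needs at least 5 hours. By (\ref{explicit2}), with $\delta\approx5.2\cdot10^{-3}$, every held control needs more than 18 hours. With the same $J_{\max}$ and energies, and principal moments that differ by one percent, held controls still need more than 9.9 hours.

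\section{Conclusion}
Updating a bounded dipole moment once per sampling interval makes the detumbling time at least quadratic in the initial rate, whatever the control law. For $T\le P/10$, an adjustable switch-off time suffices to attain the optimal order for every rigid spacecraft. Without it, an isoinertial spacecraft loses a further logarithmic factor, whose leading constant has been determined. For held controls and other inertia matrices, the quadratic lower bound holds from every state, but it has been matched only from the states of Remark~\ref{re_planar}. Whether it is attained from every state remains open.

\end{document}
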